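# Sharp Thresholds for Even-Order Gaussian Tensor PCA via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the two convex relaxations of tensor principal component analysis (PCA) introduced by Jiang, Ma and Zhang: a semidefinite program and a nuclear norm penalty problem. The input is a Gaussian super-symmetric tensor of fixed order $2d\ge4$, with or without a planted rank-one signal, and the dimension $n$ tends to infinity. We prove that, without a signal, the normalized value of the semidefinite relaxation converges in probability to an explicit constant $\kappa_d$. This value is the degree-$2d$ sum-of-squares bound, and for quartic forms it equals $(0.2529\ldots+o(1))\,n$. The same constant is the sharp threshold for the relaxation to have a rank-one solution. With high probability the relaxation solves tensor PCA exactly when the signal is above $\kappa_d$, and has no rank-one optimal solution when the signal is below it. For every $d$ this threshold is strictly below that of tensor unfolding. For the nuclear norm penalty we determine the phase diagram in the signal strength and the penalty parameter, apart from the phase boundaries.

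## 1 Introduction

The leading principal component of a super-symmetric tensor is a maximizer of its form on the unit sphere. Finding it is NP-hard. Jiang, Ma and Zhang [10] showed that a super-symmetric tensor of even order has rank one exactly when its square matricization does, and derived two convex relaxations from this fact. In their experiments both relaxations almost always returned a rank-one matrix, and hence a global maximizer. Nie and Wang [15] studied closely related relaxations. Our aim is to determine when this rank-one phenomenon occurs in high dimension, and what the relaxations compute when it does not.

Fix $d\ge2$. Let $V\subset\mathbb R^{n^d}$ be the space of vectorized super-symmetric tensors of order $d$, and put $N=\dim V=\binom{n+d-1}{d}$. Let $L$ be the space of square matricizations $\boldsymbol M(\mathcal X)\in\mathbb R^{n^d\times n^d}$ of super-symmetric tensors $\mathcal X$ of order $2d$. As in [10], let $\mathcal F$ be the symmetrization of an order-$2d$ tensor with independent standard normal entries. Set

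$$
\delta=2\Big/\binom{2d}{d},\qquad \sigma_n=\sqrt{\delta N/2},\qquad G=\boldsymbol M(\mathcal F)/\sigma_n .
$$

Following Montanari and Richard [14], we add a signal. For a deterministic unit vector $v\in\mathbb R^n$ and $\beta\ge0$, let

$$
T=\beta\,\xi\xi^\top+G,\qquad \xi=v^{\otimes d}.
$$

The tensor PCA problem is to maximize $T(x):=(x^{\otimes d})^\top Tx^{\otimes d}$ subject to $\|x\|=1$. The relaxations of [10] are

$$
\max\{\langle T,X\rangle:\ X\in L,\ \operatorname{Tr}X=1,\ X\succeq0\}\tag{SDR}
$$

and

$$
\max\{\langle T,X\rangle-\rho(\|X\|_*-1):\ X\in L,\ \operatorname{Tr}X=1\}.\tag{NNP}
$$

We have added the constant $\rho$ to the second objective. By [10, Theorem 2.4], the feasible matrices of rank one are the matrices $x^{\otimes d}(x^{\otimes d})^\top$ with $\|x\|=1$. Both objectives equal $T(x)$ there.

The order of magnitude of (SDR) is known. Hopkins, Shi and Steurer [9] treated orders three and four up to logarithmic factors. Bhattiprolu, Guruswami and Lee [5] found the value for random sign tensors of any even order up to factors $2^{O(d)}$. Blekherman [6] found the order of the size of the cone of sums of squares. These results show that the rank-one phenomenon fails for pure noise in high dimension, but they give neither a limit nor a sharp threshold.

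A sharp threshold is known for unfolding. The top eigenvector of $T$ has a nonvanishing overlap with $\xi$ exactly when $\beta>1$; see [3, Theorem 3.1] and also [18]. Larger spectral relaxations reach smaller constants $\beta$ at a higher polynomial cost [11]. Our thresholds concern (SDR) and (NNP), and are not hardness statements.

Let $s$ have the semicircle density $\frac1{2\pi}\sqrt{4-s^2}$ on $[-2,2]$, and define

$$
m(t)=\mathbb E(s-t)_+,\qquad k(t)=\mathbb E\,s(s-t)_+ .
$$

The function $k$ decreases strictly from $1$ to $0$ on $[-2,2]$. Also $k(-t)=1-k(t)$ and $m(-t)=m(t)+t$. Since $\delta\le1/3$, there is a unique $\theta\in(0,2)$ with $k(\theta)=\delta$. Put

$$
\kappa_d=\sqrt{\frac{(1-\delta)\,m(\theta)}{\delta\,(m(\theta)+\theta)}} .
$$

All limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Theorem 1.1.** *Fix $d\ge2$ and $\beta\ge0$. The optimal value of (SDR) converges in probability to $\max\{\beta,\kappa_d\}$.*

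*(i) If $\beta<\kappa_d$, then whp no optimal solution has rank one. Moreover, $\xi^\top X\xi\to0$ in probability, uniformly over optimal solutions $X$.*

*(ii) If $\beta>\kappa_d$, then whp the unique optimal solution is $\hat x^{\otimes d}(\hat x^{\otimes d})^\top$, where $\hat x$ is a global maximizer of $T(x)$ on the sphere. Moreover, $|\langle\hat x,v\rangle|\to1$ in probability.*

*Finally, $\kappa_d<1$ for every $d\ge2$, and $\kappa_d\to1/2$ as $d\to\infty$.*

Thus for $\kappa_d<\beta<1$ the relaxation finds and certifies the global maximizer, although the top eigenvector of the same matrix $T$ is asymptotically orthogonal to the signal. The case $\beta=0$ also gives a sharp threshold for sums of squares. The form $\lambda\sigma_n\|x\|^{2d}-\mathcal F(x,\ldots,x)$ is whp a sum of squares if $\lambda>\kappa_d$, and whp is not one if $\lambda<\kappa_d$.

For (NNP) we need a curve of constants. Define $r_0\in(0,2)$ by $k(r_0)=(1-\delta)/2$. For $r\ge r_0$, define $t\in[-\theta,r_0]$ by $k(t)+k(r)=1-\delta$, and put

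$$
\begin{gathered}
p=m(t),\qquad q=m(r),\qquad \gamma^2=\frac{\delta}{1-\delta}\big(tp+rq+(p-q)^2\big),\\
a=\frac{r-p+q}{\gamma},\qquad b=\frac{t+p-q}{\gamma}.
\end{gathered}\tag{1.1}
$$

Section 3 shows that $\gamma^2>0$, so we take $\gamma>0$, and that $a,b>0$. At $r=r_0$ we have $p=q$ and $a=b=:\rho_0$. For $r>r_0$ we have $p>q$. For $r\ge2$ we have $q=0$, $t=-\theta$ and $b=\kappa_d$. The sum $a+b$ is continuous in $r$ and tends to infinity.

**Theorem 1.2.** *Fix $d\ge2$, $\beta\ge0$ and $\rho>0$.*

*(i) If $\rho<\rho_0$, then (NNP) is unbounded whp.*

*If $\rho>\rho_0$, choose any $r>r_0$ with $a+b=2\rho$. Then $b<a$, and the following hold.*

*(ii) If $\beta\le b$, the optimal value converges in probability to $b$. If $\beta<b$, the conclusions of Theorem 1.1(i) hold for (NNP).*

*(iii) If $b<\beta<a$, the optimal value converges in probability to $\beta$, and the conclusions of Theorem 1.1(ii) hold for (NNP).*

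*(iv) If $\beta>a$, then (NNP) is unbounded whp.*

In particular, $(a,b)$ does not depend on the choice of $r$. Let $\rho_1$ be the value of $(a+b)/2$ at $r=2$. Once $\rho>\rho_0$ also satisfies $\rho\ge\rho_1$, the lower threshold of (NNP) is exactly $\kappa_d$. Rounded values are as follows.

| order $2d$ | $\delta$ | $\theta$ | $\kappa_d$ | $\rho_0$ | $\rho_1$ |
|---|---|---|---|---|---|
| 4 | 1/3 | 0.401 | 0.876 | 1.27 | 2.81 |
| 6 | 1/10 | 1.102 | 0.691 | 1.20 | 5.03 |

The proof has two parts. Sections 2 and 3 construct a primal-dual pair that satisfies the optimality conditions approximately in the Frobenius norm. The closest earlier work is that of Potechin and Xu [17] on the Lovász theta number of a random graph, and its sequel on ellipsoid fitting [8]. We take from it the idea of applying a scalar function to an iteratively built, semicircular sum of graph matrices, with Chebyshev polynomials corresponding to concatenations. The separator count in Lemma 2.3 follows [1], and the iteration is in the style of [7, 12]. Semicircular and free behavior under partial transposition was found for Wishart matrices in [2, 13].

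Our constraints relate different matricizations of one tensor, and the new combinatorial input is that a network factors in at most one of them. Sections 4 and 6 then turn Frobenius errors into spectral errors, using Lipschitz dependence on $G$ and orthogonal symmetry. Only moments of fixed order have to be computed.

We close with notation. Let $\mathbf I$ be the orthogonal projector onto $V$, and let $\mathcal S\supset L$ be the symmetric matrices with range in $V$. These are treated as operators on $V$. We write $\|Y\|$ for the spectral norm, $\tau(Y)=\operatorname{Tr}Y/N$ and $|Y|_2=\|Y\|_F/\sqrt N$.

Let $P$ be the orthogonal projection onto $L$, which averages over all permutations of the $2d$ indices. A *Gram matrix* of $A\in L$ is a matrix $Y\in\mathcal S$ with $PY=A$. Equivalently, $Y$ and $A$ define the same form. Constants $C$ depend only on $d$, and random $o(1)$ terms tend to zero in probability.

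Let $V_0\subset V$ and $L_0\subset L$ be the traceless (harmonic) tensors, and let $P_0$ be the orthogonal projection onto $L_0$. We use the following standard facts.

- Matrices in $L_0$ have trace zero and range in $V_0$, and $\dim V_0=(1-o(1))N$.
- The space $V_0$ is an irreducible representation of $O(n)$ that occurs once in $V$. Hence every invariant matrix in $\mathcal S$ acts on $V_0$ as a scalar.
- The invariant elements of $L$ are the multiples of $\Omega=\mathbb E[g^{\otimes d}(g^{\otimes d})^\top]/d!$, where $g$ is standard normal in $\mathbb R^n$. Its form is $\frac{(2d-1)!!}{d!}\|x\|^{2d}$.

We have $\tau(\Omega)\to1$, and projection onto the Hermite polynomials of degree $d$ gives $\Omega\succeq\mathbf I$. The average of $\xi\xi^\top$ over unit vectors $v$ is $\Omega/\operatorname{Tr}\Omega$. Since $\operatorname{dist}(\xi,V_0)$ does not depend on $v$, it follows that $\operatorname{dist}(\xi,V_0)\to0$.

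## 2 Networks Under Different Matricizations

For a $d$-subset $I$ of $[n]=\{1,\ldots,n\}$, let $e_I\in V$ be the unit vector with entries $(d!)^{-1/2}$ at the orderings of $I$. For disjoint $I,J$, the number $z_{I\cup J}=\sqrt N\,e_I^\top Ge_J$ depends only on $I\cup J$. The variables $z_S$, indexed by $2d$-sets $S$, are independent and standard normal. For a family $A$ of $2d$-sets, let $z_A=\prod_{S\in A}z_S$, and let $\partial A$ be the set of points that lie in exactly one member of $A$.

**Definition 2.1.** A *network* is a nonempty family $H$ of distinct $2d$-subsets of $[n]$ such that

- every point lies in at most two members;
- $|\partial H|=2d$;
- $|\partial A|\ge2d$ for every nonempty $A\subseteq H$.

A *step* is a triple $(I,H,J)$ with $H$ a network, $\partial H=I\sqcup J$ and $|I|=|J|=d$. For $A\subseteq H$, put

$$
\operatorname{cut}(A)=\partial A\,\triangle\,I=\partial(H\setminus A)\,\triangle\,J .
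$$

The step is *reducible* if $|\operatorname{cut}(A)|=d$ for some $A\ne\emptyset,H$, and *irreducible* otherwise.

A network covers $d|H|+d$ points. The set $\operatorname{cut}(A)$ consists of the points shared by $A$ and $H\setminus A$, the points of $J$ covered by $A$, and the points of $I$ covered by $H\setminus A$. It always has at least $d$ points. If $A\neq\emptyset,H$ attains this bound, then $A$ covers $I$, the family $H\setminus A$ covers $J$, and the two families share exactly $d$ points.

A *weight* is a real function $w$ on steps that is invariant under relabeling of the points and under exchange of $I$ and $J$. We require that it does not depend on $n$ and vanishes for large $|H|$. Define

$$
M_w=\sum_{(I,H,J)}w(I,H,J)\,N^{-|H|/2}z_H\,e_Ie_J^\top\in\mathcal S,
$$

$$
\langle w,w'\rangle=\lim_n\mathbb E\,\tau(M_wM_{w'})=\lim_n\frac1N\sum_{(I,H,J)}(ww')(I,H,J)\,N^{-|H|}.
$$

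An isomorphism class of steps has $(c+o(1))n^{d|H|+d}$ elements for some $c>0$. Hence the limit exists and defines an inner product.

Let $Pw$ be the average of $w$ over the $\binom{2d}d$ ordered splittings of $\partial H$. This is an orthogonal projection on weights. We have $PM_w=M_{Pw}$, and this matrix lies in $L_0$ because its entries with a repeated index vanish.

Let $w_0$ be the indicator of $|H|=1$. It is a unit weight supported on irreducible steps, and $Pw_0=w_0$. The difference $G-M_{w_0}$ is the projection of $G$ onto a space of dimension $O(n^{2d-1})$, so

$$
\mathbb E|G-M_{w_0}|_2^2\to0.\tag{2.1}
$$

**Lemma 2.2.** *A network is reducible for at most one unordered splitting $\{I,J\}$ of its boundary. Consequently, if $w,w'$ are supported on reducible steps, then $(P-\delta)w$ is supported on irreducible steps with $|H|\ge2$, and*

$$
\langle(P-\delta)w,(P-\delta)w'\rangle=\delta(1-\delta)\langle w,w'\rangle .
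$$

*Proof.* Suppose that $A$ reduces $(I,H,J)$ and $B$ reduces $(I',H,J')$, where $\{I',J'\}\ne\{I,J\}$. The sets $I\cap I'$, $I\cap J'$, $J\cap I'$ and $J\cap J'$ are all nonempty. So are the four families $A\cap B$, $A\setminus B$, $B\setminus A$ and $H\setminus(A\cup B)$, which cover them. The boundaries of these families therefore have total size at least $8d$.

On the other hand, a point shared by two of the families lies in one of two cuts of size $d$. The total is therefore at most $2d+2\cdot2d=6d$, a contradiction.

One unordered splitting makes up a fraction $\delta$ of the ordered splittings. Hence $Pw=\delta w$ on reducible steps, which gives the support statement and $\langle Pw,w'\rangle=\delta\langle w,w'\rangle$. Now use $(P-\delta)^2=(1-2\delta)P+\delta^2$. ∎

The next lemma says that irreducible steps produce a semicircular family.

**Lemma 2.3.** *If $w_1,\ldots,w_\ell$ are supported on irreducible steps, then*

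$$
\tau(M_{w_1}\cdots M_{w_\ell})\longrightarrow\sum_\pi\prod_{\{i,j\}\in\pi}\langle w_i,w_j\rangle
$$

*in $L^2$, where $\pi$ ranges over the noncrossing pairings of $\{1,\ldots,\ell\}$.*

*Proof.* The case $\ell=1$ is trivial. For $\ell\ge2$, the terms of the trace are indexed by closed walks, that is, sequences of steps $(I_{i-1},H_i,I_i)$ with $I_\ell=I_0$. Let $U_i$ be the set of points covered by $H_i$. Put $U=\bigcup_iU_i$ and $\nu=\sum_i|H_i|$.

A term has expectation $O(N^{-1-\nu/2})$. The expectation vanishes unless the walk is *even*, meaning that every $2d$-set belongs to an even number of the $H_i$. There are $O(n^u)$ relevant walks with $|U|=u$.

*Counting points.* Consider an even walk. Every point of $U$ lies in at least two of the $U_i$. Let $Z_i$ consist of the points of $U_i$ that occur both in an earlier step and in a later step. Then

$$
2|U|+\sum_i|Z_i|=\sum_i|U_i|=d\nu+d\ell.\tag{2.2}
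$$

For $1<i<\ell$, let $A_i$ consist of the members of $H_i$ that occur earlier. All other members occur later. Since $I_{i-1}\subseteq U_{i-1}$ and $I_i\subseteq U_{i+1}$, we get $\operatorname{cut}(A_i)\subseteq Z_i$. Thus $|Z_i|\ge d$, and $|U|\le d\nu/2+d$. Walks with strict inequality contribute $O(1/n)$ in total absolute value.

*The case of equality.* Call step $i$ *opening* if no point of $U_i\setminus I_{i-1}$ occurs earlier. Call it *closing* if no point of $U_i\setminus I_i$ occurs later. The first step is opening and the last is closing.

For $1<i<\ell$, equality and irreducibility leave two possibilities. If $A_i=\emptyset$, then $Z_i=I_{i-1}$ and every point of $U_i$ occurs later, so the step is opening. If $A_i=H_i$, then $Z_i=I_i$ and every point occurs earlier, so the step is closing. Hence some opening step $i$ is followed by a closing step.

Suppose that $B=H_i\setminus H_{i+1}$ is nonempty. Each member of $B$ has a point outside $I_{i-1}$, so it does not occur before step $i$. It must therefore occur after step $i+1$. A point of $\partial B\setminus I_{i-1}$ lies in $I_i$ or in a member of $H_i\cap H_{i+1}$. In both cases it lies in $U_{i+1}$, and hence in $I_{i+1}$, because step $i+1$ is closing.

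Thus $\partial B\subseteq I_{i-1}\cup I_{i+1}$. The bound $|\partial B|\ge2d$ forces $\operatorname{cut}(B)=I_{i+1}$. We have $B\ne H_i$, since $\operatorname{cut}(H_i)=I_i\neq I_{i+1}$. This contradicts irreducibility.

So $H_i\subseteq H_{i+1}$, and reversing the walk gives $H_i=H_{i+1}$. It follows that $I_{i+1}=I_{i-1}$, and that the points of $U_i\setminus I_{i-1}$ occur in no other step. Deleting the two steps leaves either no steps or an even closed walk that again attains equality.

By induction, the walks attaining equality are exactly the *tree walks*. These are built by repeatedly inserting two steps $(I,H,J),(J,H,I)$ at a visit to $I$, where the points of $H$ outside $I$ are new. The inserted pairs form a noncrossing pairing $\pi$, and each variable that occurs does so exactly twice. For fixed $\pi$ there are $(1+o(1))N$ choices of $I_0$. Summing over the step inserted for $\{i,j\}\in\pi$ gives $\langle w_i,w_j\rangle+o(1)$. This proves convergence of the expectation.

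*The variance.* Two closed walks contribute to the variance only if they share a member and are jointly even. Rotate them so that a shared member lies in the last step of the first walk and in the first step of the second. List the $2\ell$ steps in this order.

As before, $|Z_i|\ge d$ for $i\notin\{1,\ell,\ell+1,2\ell\}$. Let $B\ne\emptyset$ consist of the members of $H_\ell$ that occur later. The other members of $H_\ell$ occur earlier, as do all points of $\partial H_\ell$. Hence $\partial B\subseteq Z_\ell$ and $|Z_\ell|\ge2d$. Symmetrically, $|Z_{\ell+1}|\ge2d$. Identity (2.2) for the combined list gives $|U|\le d\nu/2$. The variance is therefore $O(N^{-2})$. ∎

Let $\phi_0=1$, $\phi_1(s)=s$ and $\phi_{j+1}=s\phi_j-\phi_{j-1}$. These monic Chebyshev polynomials are orthonormal for the semicircle law.

Call steps $(I_{i-1},H_i,I_i)$, $1\le i\le j$, a *chain* if $U_i\cap(U_1\cup\cdots\cup U_{i-1})=I_{i-1}$ for every $i\ge2$. The union of a chain is a network with boundary $I_0\sqcup I_j$. Indeed, gluing two networks along $d$ boundary points preserves the condition $|\partial A|\ge2d$, because $2d+2d-2d=2d$. For $j\ge2$ the resulting step is reducible, with $A=H_1$.

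Define $w^{*j}(I,H,J)$ as the sum of $\prod_iw(I_{i-1},H_i,I_i)$ over chains of length $j$ from $I$ to $J$ with union $H$. This is a weight, and $M_{w^{*j}}$ is the part of the expansion of $M_w^j$ indexed by chains.

**Lemma 2.4.** *Let $w,w'$ be unit weights supported on irreducible steps, and let $j,l\ge1$. Then*

$$
\langle w^{*j},w'^{*l}\rangle=\mathbf 1_{j=l}\langle w,w'\rangle^j,\qquad \mathbb E|\phi_j(M_w)-M_{w^{*j}}|_2^2\to0 .
$$

*Proof.* Repeat the expectation computation of Lemma 2.3, requiring certain runs of consecutive steps to be chains. In a tree walk, a run is a chain exactly when no two of its steps are paired. Between two chains only the nested pairing survives, and only if their lengths agree. This gives the first formula.

In the same way, $\mathbb E\tau(M_{w^{*j}}M_w^l)$ tends to $0$ for $l<j$ and to $1$ for $l=j$. Since $\phi_j$ is monic, $\mathbb E\tau(M_{w^{*j}}\phi_j(M_w))\to1$. Both $\mathbb E|M_{w^{*j}}|_2^2$ and $\mathbb E|\phi_j(M_w)|_2^2$ also tend to $1$. ∎

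## 3 An Approximate Primal-Dual Pair

For a continuous function $f$, write $f_j=\mathbb E f(s)\phi_j(s)$.

**Lemma 3.1.** *If $f$ is nondecreasing and $1$-Lipschitz, then $\sum_{j\ge1}jf_j^2\le f_1$.*

*Proof.* Suppose first that $f$ is a polynomial with these properties on $[-2,2]$. Let $s'$ be an independent copy of $s$. The divided difference

$$
\frac{f(s)-f(s')}{s-s'}=\sum_{j\ge1}f_j\sum_{i=0}^{j-1}\phi_i(s)\phi_{j-1-i}(s')
$$

lies in $[0,1]$. So its second moment $\sum jf_j^2$ is at most its mean $f_1$. For general $f$, use Bernstein polynomials, which preserve both properties, and Fatou's lemma. ∎

Fix $r\ge r_0$ and use the notation of (1.1). Since $k(t)<k(-r)$, we have $t>-r$. Let $f$ be the projection of the real line onto $[-r,t]$. Then $s-f(s)=(s-t)_+-(-r-s)_+$, and so

$$
f_0=q-p,\qquad f_1=1-k(t)-k(r)=\delta,\qquad \mathbb E f(s)^2=\delta-tp-rq .
$$

Put $g_j=f_j/\sqrt{\delta(1-\delta)}$ for $j\ge2$. Lemma 3.1 and Parseval's identity give

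$$
\sum_{j\ge2}jg_j^2\le1,\qquad \gamma^2=\delta^2\Big(1-\sum_{j\ge2}g_j^2\Big)\ge\frac{\delta^2}2.\tag{3.1}
$$

The nonconstant random variable $(f(s)-f_0)/\gamma$ has mean zero and lies in $[-a,b]$. In particular $a,b>0$.

**Proposition 3.2.** *There are random matrices $W\in\mathcal S$ and $X^\circ\in L_0$, which are functions of $G$, such that the following hold in probability.*

*(i) $\tau(\psi(W))\to\mathbb E\psi(s)$ for every continuous $\psi$ of polynomial growth.*

*(ii) $|P(f(W)-f_0\mathbf I)-\gamma G|_2\to0$.*

*(iii) $|W-f(W)+f_0\mathbf I-X^\circ|_2\to0$.*

*Proof.* Fix $h\ge2$ and let $c_h=(1-\sum_{j=2}^hg_j^2)^{1/2}$. Starting from $w_0$, define

$$
y_i=\sum_{j=2}^hf_j\,w_i^{*j},\qquad w_{i+1}=c_hw_0-\frac{(P-\delta)y_i}{\delta(1-\delta)}.\tag{3.2}
$$

By Lemmas 2.2 and 2.4 and induction, each $w_i$ is a unit weight supported on irreducible steps. Moreover,

$$
\langle w_{i+1},w_{l+1}\rangle=\Psi(\langle w_i,w_l\rangle),\qquad \Psi(x)=c_h^2+\sum_{j=2}^hg_j^2x^j .
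$$

We have $\Psi(1)=1$, and $\Psi'(1)\le1$ by (3.1). The function $\Psi$ is either constant or increasing and strictly convex on $[0,1]$. Hence $\Psi(x)>x$ on $[0,1)$. Since $\langle w_0,w_1\rangle=c_h\ge0$, it follows that $\langle w_i,w_{i+1}\rangle\to1$ as $i\to\infty$.

Applying $P$ and $1-P$ to (3.2) gives the exact identities

$$
P(\delta w_{i+1}+y_i)=\delta c_hw_0,\qquad (1-P)\big((1-\delta)w_{i+1}-y_i\big)=0.\tag{3.3}
$$

Take $W=M_{w_i}$ and $X^\circ=M_{(1-\delta)w_{i+1}-y_i}$. The second identity shows that $X^\circ\in L_0$. Lemma 2.3 gives (i). Together with Lemma 2.4 and $f_1=\delta$, it also gives

$$
\big|f(W)-f_0\mathbf I-M_{\delta w_{i+1}+y_i}\big|_2\le\delta\|w_{i+1}-w_i\|+\Big(\sum_{j>h}f_j^2\Big)^{1/2}+o(1).
$$

By (3.1), $\delta c_h\to\gamma$ as $h\to\infty$. Now use (2.1) and (3.3). For any $\varepsilon>0$, choosing first $h$ and then $i$ large makes the errors in (ii) and (iii) at most $\varepsilon$ whp.

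A diagonal choice, with $h$ and $i$ growing sufficiently slowly in $n$, gives (ii) and (iii) and preserves convergence of every moment of $W$. The latter implies (i). ∎

The matrix $(f(W)-f_0\mathbf I)/\gamma$ has spectrum in $[-a,b]$ and is approximately a Gram matrix of $G$. It is our approximate dual solution. The corresponding primal matrices are as follows.

**Lemma 3.3.** *We have $\tau(GX^\circ)\to bp+aq$ in probability. There are random matrices $X^+,X^-\in L$ with $\operatorname{Tr}X^\pm=\pm(p-q)$ such that, in probability,*

$$
\|X^\pm\|_*\to p+q,\qquad\langle G,X^\pm\rangle\to bp+aq,\qquad\xi^\top X^\pm\xi\to0 .
$$

*Proof.* Since $PX^\circ=X^\circ$, Proposition 3.2 gives

$$
\gamma\,\tau(GX^\circ)\to\mathbb E\big[(f(s)-f_0)(s-f(s))\big]=tp+rq+(p-q)^2=\gamma(bp+aq).
$$

Let $X^+=X^\circ/N+(p-q)\Omega/\operatorname{Tr}\Omega$. We have $\|\Omega-\mathbf I\|_*=\operatorname{Tr}(\Omega-\mathbf I)=o(N)$. Hence $X^+$ differs from $(W-f(W))/N$ by $o(1)$ in nuclear norm, and the latter matrix has nuclear norm tending to $p+q$.

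The centered Gaussian variable $\langle G,\Omega/\operatorname{Tr}\Omega\rangle$ has variance at most $\sigma_n^{-2}$. Also $|\xi^\top X^+\xi|\le|X^\circ|_2/\sqrt N+O(1/N)$. This proves the claims for $X^+$. Since $-G$ has the same law as $G$, we may take $X^-(G)=-X^+(-G)$. ∎

## 4 From the Frobenius Norm to the Spectral Norm

A small error in $|\cdot|_2$ can still have large eigenvalues. We show that a suitably chosen error has a Gram matrix without them.

Lipschitz constants below refer to Frobenius norms, and equivariance refers to $O(n)$. Recall that a $K$-Lipschitz scalar function acts as a $K$-Lipschitz map on symmetric matrices.

The matrix $G$ is Gaussian in $L$ with covariance $\sigma_n^{-2}$ times the identity. For a real Lipschitz function $\psi$ of $G$ and $\ell\ge2$, the Maurey–Pisier inequality [16] gives

$$
\|\psi-\mathbb E\psi\|_{L^\ell}\le C\sqrt{\ell/N}\;\big\|\,\|\nabla\psi\|_F\big\|_{L^\ell}.\tag{4.1}
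$$

The maximum of $e^{C\ell}$ variables has expectation at most $e^C$ times their largest $L^\ell$ norm. So the usual net argument yields the following. Suppose $B(G)$ is a centered, $K$-Lipschitz tensor of order at most $2d$ whose modes have dimension at most $D$. Then

$$
\mathbb E\max_{\|u_1\|=\|u_2\|=\cdots=1}|B(u_1,u_2,\ldots)|\le CK\sqrt{D/N}.\tag{4.2}
$$

In particular, $\max_{\|x\|=1}|G(x)|=o(1)$.

For an arbitrary $n^d\times n^d$ matrix $A$, define

$$
\|A\|_{\rm gr}=\min\{\|Y\|:\ Y\in\mathcal S,\ PY=PA\}.
$$

This seminorm depends only on the form of $A$. Taking $Y=\mathbf I(A+A^\top)\mathbf I/2$ shows that $\|A\|_{\rm gr}\le\|A\|$.

Let $\Gamma$ exchange the first row index with the first column index. It is a self-adjoint Frobenius isometry, and it preserves forms. For $u\in\mathbb R^{n^d}$, let $\|u\|_{(1)}$ be the spectral norm of $u$ reshaped as an $n\times n^{d-1}$ matrix. Up to a permutation of columns, $\Gamma(uw^\top)$ is the Kronecker product of one reshaped matrix with the transpose of the other. Thus

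$$
\|\Gamma(uw^\top)\|=\|u\|_{(1)}\|w\|_{(1)}.\tag{4.3}
$$

**Lemma 4.1.** *Fix $0<\varepsilon<1$. Let $E=E(G)\in L$ be an equivariant $1$-Lipschitz function with $\mathbb E|E|_2^2\le\varepsilon^4$. Then $\mathbb E\|E\|_{\rm gr}\le C\varepsilon+o(1)$.*

*Proof.* The mean of $E$ is $c\,\Omega$ for a scalar $c$. Since $|\Omega|_2\ge1$, we have $|c|\le\varepsilon^2$. Its form is a multiple of the form of $\mathbf I$, and $\|\mathbb EE\|_{\rm gr}\le C\varepsilon^2$. Write $E-\mathbb EE=A+E_1$ with $A=P_0E$. Both summands are centered and $1$-Lipschitz.

The form of $E_1$ is $\|x\|^2Q(x)$, where $Q$ has degree $2d-2$. Identify $Q$ with the square matricization of its super-symmetric tensor. Bombieri's inequality [4] states that, in the Frobenius norm of these tensors, a product of forms of degrees $i$ and $j$ has norm at least $\binom{i+j}i^{-1/2}$ times the product of the norms. Hence $Q$ is a centered $C$-Lipschitz matrix of size $n^{d-1}$. By (4.2),

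$$
\mathbb E\|E_1\|_{\rm gr}\le\mathbb E\|I_n\otimes Q\|=O(n^{-1/2}).
$$

It remains to treat $A$. Put $\chi(x)=\min\{|x|/\varepsilon,1\}$ and $D=A\chi(A)$. Then $\|A-D\|\le\varepsilon$, and $D$ is $2$-Lipschitz. The invariant matrices $\mathbb EA^2$ and $\mathbb ED$ have range in $V_0$ and are scalar there. Taking traces gives, for large $n$,

$$
\|\mathbb EA^2\|\le2\varepsilon^4,\qquad\|\mathbb ED\|\le2\varepsilon^2.\tag{4.4}
$$

It therefore suffices to prove $\mathbb E\|\Gamma(D^\circ)\|\le C\varepsilon+o(1)$, where $D^\circ=D-\mathbb ED$.

Let $B$ be a deterministic matrix with $\|B\|_F\le1$ and $\|B\|\le\varepsilon^2$. If $A,A'$ correspond to two values of $G$, then

$$
\langle A\chi(A)-A'\chi(A'),B\rangle=\langle A-A',B\chi(A)\rangle+\langle\chi(A)-\chi(A'),A'B\rangle .
$$

The function $\chi$ is $\varepsilon^{-1}$-Lipschitz and satisfies $\chi(x)\le|x|/\varepsilon$. Consequently, almost everywhere,

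$$
\|\nabla\langle D,B\rangle\|_F\le\varepsilon^{-1}\big(\|BA\|_F+\|AB\|_F\big).
$$

Each of $\|BA\|_F$ and $\|AB\|_F$ is $\varepsilon^2$-Lipschitz, and by (4.4) has mean at most $\sqrt2\,\varepsilon^2$. By (4.1), each has $L^N$ norm at most $C\varepsilon^2$. A second application of (4.1) gives

$$
\|\langle D^\circ,B\rangle\|_{L^N}\le C\varepsilon.\tag{4.5}
$$

Take a $1/4$-net of the unit sphere of $\mathbb R^{n^d}$ with at most $e^{CN}$ points. Then $\|\Gamma(D^\circ)\|$ is at most twice the maximum of $|\langle D^\circ,\Gamma(uw^\top)\rangle|$ over $u,w$ in the net.

Split $u=u'+u''$, where $u'$ contains the singular values larger than $\varepsilon^2$ of the reshaped matrix. Then $\|u''\|_{(1)}\le\varepsilon^2$, and the reshaped $u'$ has nuclear norm at most $\varepsilon^{-2}$. Split $w$ in the same way, and write

$$
uw^\top=u''w^\top+u'w''^\top+u'w'^\top .
$$

By (4.3), estimate (4.5) applies to the images under $\Gamma$ of the first two terms. Their maximum over the net therefore has expectation at most $C\varepsilon$. The third term contributes at most

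$$
\varepsilon^{-4}\max\big|(x\otimes y)^\top\Gamma(D^\circ)(x'\otimes y')\big|,
$$

where $x,x'\in\mathbb R^n$ and $y,y'\in\mathbb R^{n^{d-1}}$ are unit vectors. By (4.2), this has expectation $O(\varepsilon^{-4}n^{-1/2})$. ∎

For positive $a,b$, let $\mathcal B(a,b)=\{Y\in\mathcal S:-a\mathbf I\preceq Y\preceq b\mathbf I\}$. Call $(a,b)$ *admissible* if

$$
\min\{\|G-Y\|_{\rm gr}:\ Y\in\mathcal B(a,b),\ Y\xi=0\}\to0\quad\text{in probability}.
$$

The admissible pairs form a convex set. It is closed under increasing either coordinate. It is also closed under exchanging the coordinates, because $G$ and $-G$ have the same law.

**Proposition 4.2.** *For every $r\ge r_0$, the pair $(a,b)$ in (1.1) is admissible.*

*Proof.* Write $\mathcal B=\mathcal B(a,b)$. By Proposition 3.2, $\min_{Y\in\mathcal B}|G-PY|_2\to0$ in probability. This minimum is at most $|G|_2$, so the convergence also holds in $L^2$.

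Fix $0<\varepsilon<1$ and put $\eta=\varepsilon^4/(2\max\{a,b\}^2)$. Define

$$
Y=\operatorname*{argmin}_{Y'\in\mathcal B}\big(|G-PY'|_2^2+\eta|Y'|_2^2\big),\qquad E=G-PY .
$$

The minimizer is unique, so $Y$ and $E$ are equivariant. For large $n$ we have $\mathbb E|E|_2^2\le\varepsilon^4$.

Let $\Delta$ denote differences between two values of $G$. Adding the two optimality inequalities gives $\langle\Delta E,P\Delta Y\rangle\ge\eta\|\Delta Y\|_F^2$. Hence

$$
\|\Delta G\|_F^2\ge\|\Delta E\|_F^2+2\eta\|\Delta Y\|_F^2 .
$$

So $E$ is $1$-Lipschitz and $Y$ is $\eta^{-1/2}$-Lipschitz. Lemma 4.1 gives $\mathbb E\|E\|_{\rm gr}\le C\varepsilon+o(1)$.

Next we modify $Y$ so that it annihilates $\xi$. Put $y=Y\xi$. By (4.2), $\mathbb E\|y-\mathbb Ey\|_{(1)}=o(1)$. The matrix $\mathbb EY$ is bounded and acts on $V_0$ as a scalar $\lambda$. Since $\operatorname{dist}(\xi,V_0)\to0$, we get $\|\mathbb Ey-\lambda\xi\|\to0$. Because $\mathbb EG=0$,

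$$
|\lambda|=|\xi^\top(\mathbb EY)\xi|+o(1)=|\xi^\top(\mathbb EE)\xi|+o(1)\le C\varepsilon+o(1).
$$

Thus $\mathbb E\|y\|_{(1)}\le C\varepsilon+o(1)$.

Let $Q=\mathbf I-\xi\xi^\top$. The matrix $QYQ$ lies in $\mathcal B$ and annihilates $\xi$, and

$$
Y-QYQ=\xi y^\top+y\xi^\top-(\xi^\top y)\xi\xi^\top .
$$

By (4.3), the right side has $\|\cdot\|_{\rm gr}$ at most $3\|y\|_{(1)}$. Hence $\mathbb E\|G-QYQ\|_{\rm gr}\le C\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, the proposition follows. ∎

## 5 The Nuclear Norm Penalty Approach

Let $Y$ be a Gram matrix of $T$ and let $\lambda\in\mathbb R$. Let $X=\sum_i\mu_iu_iu_i^\top$ be the spectral decomposition on $V$ of a feasible matrix for (NNP). Since $\sum_i\mu_i=1$, its objective value equals

$$
\lambda-\sum_{\mu_i>0}\mu_i\,(\lambda-u_i^\top Yu_i)-\sum_{\mu_i<0}|\mu_i|\,(u_i^\top Yu_i-\lambda+2\rho).\tag{5.1}
$$

So a Gram matrix with spectrum in $[\lambda-2\rho,\lambda]$ certifies the upper bound $\lambda$. To certify an exact rank-one solution we use a deterministic lemma.

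**Lemma 5.1.** *Let $\hat x$ maximize $T(x)$ on the sphere. Put $\zeta=\hat x^{\otimes d}$ and $\hat Q=\mathbf I-\zeta\zeta^\top$. For every Gram matrix $Y$ of $T$, there is a Gram matrix of $T$ of the form*

$$
T(\hat x)\zeta\zeta^\top+\hat QY\hat Q+R,\qquad R\zeta=0,\quad\|R\|\le C\|\hat QY\zeta\| .
$$

*Proof.* With $z=\hat QY\zeta$, we have $Y=T(\hat x)\zeta\zeta^\top+\hat QY\hat Q+\zeta z^\top+z\zeta^\top$. Write $x=x_1\hat x+y$ with $y\perp\hat x$, and expand

$$
\langle z,x^{\otimes d}\rangle=\sum_{j=0}^dx_1^{d-j}\langle z_j,y^{\otimes j}\rangle .
$$

Here $z_j\in(\hat x^\perp)^{\otimes j}$ is super-symmetric and $\|z_j\|\le\binom dj\|z\|$. We have $z_0=0$ because $z\perp\zeta$. The first-order optimality condition at $\hat x$ gives $z_1=0$.

Let $(e_i)$ be an orthonormal basis of $\hat x^\perp$. For $j\ge2$, put

$$
R_j=\sum_i\big(\hat x^{\otimes(d-1)}\otimes e_i\big)\big(\hat x^{\otimes(d-j+1)}\otimes z_j(e_i,\cdot)\big)^\top .
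$$

Its form is $x_1^{2d-j}\langle z_j,y^{\otimes j}\rangle$, its Frobenius norm is $\|z_j\|$, and $R_j\zeta=R_j^\top\zeta=0$. Thus $R=\sum_{j\ge2}\mathbf I(R_j+R_j^\top)\mathbf I$ has the same form as $\zeta z^\top+z\zeta^\top$, and has the required properties. ∎

**Proof of Theorem 1.2.** The problem is unbounded if some $D\in L$ satisfies $\operatorname{Tr}D=0$ and $\langle T,D\rangle>\rho\|D\|_*$. For (i), take $D=X^+$ from Lemma 3.3 with $r=r_0$. Its trace is zero, and

$$
\langle T,D\rangle-\rho\|D\|_*\to2p(\rho_0-\rho)>0 .
$$

From now on let $\rho>\rho_0$, $r>r_0$ and $a+b=2\rho$.

*Lower bound.* The matrix $X^+/(p-q)$ is feasible. Its objective value tends to

$$
\frac{bp+aq-2\rho q}{p-q}=b.\tag{5.2}
$$

*Dual certificates.* By Proposition 4.2, the pairs $(a,b)$, $(b,a)$ and $(\rho_0,\rho_0)$ are admissible. So $(\rho,\rho)$ is an interior point of the admissible set. By convexity, $(2\rho-\lambda,\lambda)$ is interior for every $\lambda$ strictly between $a$ and $b$. It is also interior for every $\lambda$ close to $\rho$.

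For each such $\lambda$ there is $\eta>0$ such that, whp, $G$ has a Gram matrix $Y+R$ with

$$
(\lambda-2\rho+\eta)\mathbf I\preceq Y\preceq(\lambda-\eta)\mathbf I,\qquad Y\xi=0,\qquad\|R\|=o(1).\tag{5.3}
$$

For $\beta=0$, identity (5.1) then bounds the optimal value by $\lambda$. Taking $\lambda$ slightly below $\rho$ and comparing with (5.2) shows that $b<\rho<a$.

*Proof of (ii).* Temporarily allow any signal strength $\beta'\in(-a,b]$. Choose $\lambda>b$ so close to $b$ that $\lambda<a$ and $\lambda-2\rho<\beta'$. By (5.3), the Gram matrix $Y+R+\beta'\xi\xi^\top$ whp has spectrum in $(\lambda-2\rho,\lambda)$. By (5.1), the objective is then at most $\lambda$ and tends to $-\infty$ as $\|X\|_*\to\infty$, so the optimum is attained. Letting $\lambda\downarrow b$ and using (5.2), we conclude that the optimal value tends to $b$.

Now let $0\le\beta<b$. Every rank-one feasible matrix has objective value at most $\beta+o(1)$, so whp none is optimal. If a feasible $X$ has objective value at least $b-o(1)$, then evaluating it at signal strength $\beta'$ gives

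$$
(\beta'-\beta)\,\xi^\top X\xi\le o(1).\tag{5.4}
$$

Choosing one $\beta'$ on each side of $\beta$ shows that $\xi^\top X\xi=o(1)$, uniformly over such $X$.

*Proof of (iii).* Since $\max_{\|x\|=1}|G(x)|=o(1)$ and $\beta>0$, a global maximizer $\hat x$ satisfies $T(\hat x)\to\beta$ and $|\langle\hat x,v\rangle|\to1$. After a choice of sign, $\|\zeta-\xi\|\to0$.

Use (5.3) with $\lambda=\beta$, and put $Y_1=Y+R+\beta\xi\xi^\top$. Because $Y\xi=0$,

$$
\|\hat QY_1\zeta\|=o(1),\qquad\|\hat QY_1\hat Q-\hat QY\hat Q\|=o(1).
$$

By Lemma 5.1, $T$ has a Gram matrix for which $\zeta$ is an eigenvector with eigenvalue $T(\hat x)$. Whp its spectrum on $V\cap\zeta^\perp$ lies in the open interval $(T(\hat x)-2\rho,T(\hat x))$.

Apply (5.1) to this matrix with $\lambda=T(\hat x)$. Every feasible $X$ has objective value at most $T(\hat x)$. Equality requires that $X$ has no negative eigenvalue and that its range is spanned by $\zeta$. Hence $\zeta\zeta^\top$ is the unique optimal solution.

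*Proof of (iv).* Take $D=X^-+(p-q)\xi\xi^\top$. It has trace zero and nuclear norm at most $2p+o(1)$. By Lemma 3.3,

$$
\langle T,D\rangle-\rho\|D\|_*\ge bp+aq+\beta(p-q)-(a+b)p-o(1)=(\beta-a)(p-q)-o(1).
$$

This is positive whp. ∎

## 6 The Semidefinite Programming Relaxation

For (SDR) we also need a primal matrix that is exactly positive semidefinite. As in [5], the last step adds a multiple of a super-symmetric substitute for the identity, here $\Omega$. To keep the sharp constant, we first control the negative part in spectral norm. Write $Y_-$ for the positive part of $-Y$.

**Proposition 6.1.** *For every $\varepsilon>0$, whp (SDR) has a feasible matrix $X$ with $\langle G,X\rangle\ge\kappa_d-\varepsilon$.*

*Proof.* Apply Section 3 with $r=2$, so that $q=0$, $f_0=-p$ and $b=\kappa_d$. The matrix $X_1=X^\circ/p$ lies in $L_0$, and $\mathbf I+X_1$ is within $o(1)$ of $(W-f(W))/p$ in $|\cdot|_2$. The function $s-f(s)$ is nonnegative on $[-2,2]$. Proposition 3.2 and Lemma 3.3 therefore give

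$$
\tau(GX_1)\to\kappa_d,\qquad|X_1|_2\le C+o(1),\qquad|(\mathbf I+X_1)_-|_2\to0 .
$$

Fix $0<\eta<1$. Let $\hat X$ be the unique maximizer over $X\in L_0$ of

$$
\tau(GX)-\frac\eta2|X|_2^2-\frac1{2\eta^3}|(\mathbf I+X)_-|_2^2,
$$

and put $R=(\mathbf I+\hat X)_-$. Comparison with $X_1$ and with $0$ gives, respectively,

$$
\tau(G\hat X)\ge\kappa_d-C\eta-o(1),\qquad|R|_2\le\eta|G|_2.\tag{6.1}
$$

The optimality condition is $P_0(G-\eta\hat X+\eta^{-3}R)=0$. The matrix $R$ is the projection of $-\mathbf I-\hat X$ onto the positive semidefinite cone. So for two values of $G$ we have $-\langle\Delta R,\Delta\hat X\rangle\ge\|\Delta R\|_F^2$. It follows that

$$
\eta^{-3}\|\Delta R\|_F^2\le\langle\Delta G,\Delta\hat X\rangle-\eta\|\Delta\hat X\|_F^2\le\frac{\|\Delta G\|_F^2}{4\eta}.
$$

Thus $R$ is $\eta$-Lipschitz. By (4.2), and by (4.1) applied to $\|R-\mathbb ER\|$, we have $\|R-\mathbb ER\|\le C\eta$ whp.

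The matrix $R$ is equivariant and has range in $V_0$, so $\mathbb ER$ is scalar on $V_0$ and zero on its complement. By (6.1) and $\mathbb E|G|_2^2\to1$, this scalar is at most $2\eta$ for large $n$. Hence $\|R\|\le C\eta$ whp.

Since $\Omega\succeq\mathbf I$ and $\operatorname{Tr}\hat X=0$, the matrix

$$
X=\frac{\hat X+(1+C\eta)\Omega}{(1+C\eta)\operatorname{Tr}\Omega}
$$

is whp feasible. It satisfies $\langle G,X\rangle\ge(\kappa_d-C\eta)/(1+C\eta)-o(1)$. Now take $\eta$ small. ∎

**Proof of Theorem 1.1.** Choose $r\ge2$ so large that $a>\beta$ and $\rho:=(a+b)/2>\rho_0$. Then $b=\kappa_d$. Every feasible matrix for (SDR) is feasible for (NNP), with the same objective value. By Theorem 1.2, the value of (SDR) is therefore at most $\max\{\beta,\kappa_d\}+o(1)$.

The matrix $\xi\xi^\top$ gives the lower bound $\beta-o(1)$. Proposition 6.1 gives the lower bound $\kappa_d-o(1)$, since $\xi^\top X\xi\ge0$ on the feasible set. This proves convergence of the value.

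If $\beta<\kappa_d$, rank-one matrices have value at most $\beta+o(1)$, and (5.4) applies to every optimal solution. This proves (i). If $\beta>\kappa_d$, the unique optimal solution of (NNP) is feasible for (SDR). This proves (ii).

Finally, put $h(t)=k(t)/m(t)$ for $-2\le t<2$, so that $\kappa_d^2=h(-\theta)/h(\theta)$. The number $h(t)$ is the mean of $s$ under the semicircle law weighted by $(s-t)_+$. On $(-\theta,2]$, the ratio $(s-\theta)_+/(s+\theta)$ is nondecreasing and nonconstant. Hence $h(\theta)>h(-\theta)$, and $\kappa_d<1$. As $d\to\infty$ we have $\delta\to0$ and $\theta\to2$. Then $h(\theta)\to2$ and $h(-\theta)\to1/2$, so $\kappa_d\to1/2$. ∎

The statement on sums of squares after Theorem 1.1 follows as well. The form $\lambda\|x\|^{2d}-G(x)$ is a sum of squares exactly when $G$ has a Gram matrix $Y\preceq\lambda\mathbf I$. Proposition 4.2 provides one whp for $\lambda>\kappa_d$, and Proposition 6.1 excludes one whp for $\lambda<\kappa_d$.

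## 7 Conclusions

For Gaussian tensors of any fixed even order at least four, the limiting values and rank-one thresholds of both relaxations in [10] are given by explicit equations involving the semicircle law. The order enters only through $\delta=2/\binom{2d}d$, the reciprocal of the number of ways to split $2d$ indices into two equal groups.

The result also suggests an explanation of the experiments in [10]. For order four and $n=20$, the quantity $\kappa_2\sigma_n$ is about $5.2$, while the true maxima reported there lie between $6.6$ and $7.9$. In that range the best rank-one matrix still beats the asymptotic value of the high-rank matrices constructed here. Those have value of order $n$, against order $\sqrt n$ for the true maximum, and so they win in higher dimension. This comparison at finite $n$ is heuristic.

We have not decided whether the solution has rank one on the phase boundaries. We have also not treated non-Gaussian entries, odd orders, or higher levels of the sum-of-squares hierarchy. The construction suggests that for $\beta<\kappa_d$ the optimal solution of (SDR) has rank $(\mathbb P(s>-\theta)+o(1))N$, which is about $0.627N$ for order four. We leave this as a conjecture.
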